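# On Interpolating Experts and Multi-Armed Bandits When the Groups Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\mathbf m$-MAB, $N$ arms are divided into $K$ groups of sizes $m_1,\dots,m_K$, and a pull reveals the losses of a whole group. Chen, He and Zhang proved that the minimax regret is $\Theta(\sqrt{TH})$, where $H=\sum_k\log(m_k+1)$. For unequal groups this can beat the bound given by the independence number. That weaker bound, however, remains valid when the feedback graph changes over time. We determine how much of the improvement survives.

Suppose the arms are regrouped at most $S-1$ times, the sizes never change, and every regrouping is announced. At long horizons, the minimax regret against an adaptive adversary is
$$\Theta\Big(\sqrt{T\big(\Gamma_S(\mathbf m)+K\log\min\{S,N/K\}\big)}\Big)$$
for every $\mathbf m$ and $S$. Here $\sqrt{\Gamma_S}$ is an explicit norm between $\ell_2$ and $\ell_1$. For some size vectors the regret is $\Theta(\sqrt{STH})$, so it is optimal to forget everything at each regrouping.

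The bound $\sqrt{TH}$ also fails against oblivious adversaries. They can force an extra factor $\sqrt{\log S}$. If the sizes may change while $H$ stays bounded, they can force a factor $\sqrt{\min\{S,\log\log N\}}$, which is tight for $S\le\log N$.

## 1 Introduction

A player repeatedly pulls one of $N$ arms and competes with the best fixed arm. Over $T$ rounds, the minimax regret is $\Theta(\sqrt{T\log N})$ if the player sees all losses [FS97, HKW95], and $\Theta(\sqrt{TN})$ if it sees only its own [ACFS02, AB09]. Chen, He and Zhang [CHZ23] connected these cases through $\mathbf m$-MAB, whose feedback graph is a disjoint union of cliques of sizes $\mathbf m=(m_1,\dots,m_K)$. They showed that its minimax regret is $\Theta(\sqrt{TH(\mathbf m)})$, where
$$H(\mathbf m)=\sum_{k=1}^K\log(m_k+1).$$

On the same graph, the independence-number bound of Eldowa, Esposito, Cesari and Cesa-Bianchi [EECC23] is $O(\sqrt{TK\log(2N/K)})$. The example in [CHZ23] that separates the two is $\mathbf m=(1,\dots,1,N-K+1)$ with $K=\lfloor\log N\rfloor$. There the bounds are $\sqrt{T\log N}$ and $\sqrt T\log N$.

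The weaker bound has one advantage: it allows a different graph in every round. Can the sharper bound be extended in the same way?

We study a mild form of this question, called $(\mathbf m,S)$-MAB. The arms may be redistributed among the groups at most $S-1$ times, and the player always sees the current groups before it pulls. The feedback graph stays the same up to isomorphism, so every graph parameter is constant over time. The comparator is still one fixed arm. We show that the answer is negative even here, and we find the bound that replaces $\sqrt{TH}$.

### 1.1 Main Results

Logarithms are to base 2 unless written $\ln$. Group $k$ has *scale* $s\in\{0,1,\dots\}$ if $2^s\le\log(m_k+1)<2^{s+1}$. Let $b_s$ be the number of groups of scale $s$, and put $x_s=\sqrt{2^sb_s}$. Then $H(\mathbf m)=\Theta(\|x\|_2^2)$. Define
$$\|x\|_{(S)}=\max\{\langle x,y\rangle:\ \|y\|_\infty\le1,\ \|y\|_2^2\le S\},\qquad \Gamma_S(\mathbf m)=\|x\|_{(S)}^2 .$$
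This norm equals $\|x\|_2$ for $S=1$ and $\|x\|_1$ for large $S$.

We write $R^*$ and $R^{\rm obl}$ for the minimax regret against adaptive and oblivious adversaries. Both are defined in Section 2. All hidden constants are universal.

**Theorem 1.** For every $\mathbf m$ with $N\ge2$, every $S\ge1$ and every $T\ge\max\{S,K^2\}$,
$$R^*(\mathbf m,S,T)=\Theta\Big(\min\Big\{T,\ \sqrt{T\big(\Gamma_S(\mathbf m)+K\log\min\{S,N/K\}\big)}\Big\}\Big).$$

The case $S=1$ gives the rate of [CHZ23]. The following *ladder vector* $\mathbf m^{(L)}$ shows how fast the regret can grow with $S$. Put $h_j=4^{L+j}$ and $q_j=4^{L-j}$. For each *level* $j\in[L]$, take $q_j$ groups of size $2^{h_j}$. Add one more group to make $N=2^{2h_L}$. Since $q_jh_j=16^L$, we have $H(\mathbf m^{(L)})=\Theta(L\,16^L)$.

**Corollary 2.** For all sufficiently large $T$:

1. $R^*=O(\sqrt{STH(\mathbf m)})$ for every $\mathbf m$, and this is tight for $\mathbf m^{(S)}$.
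2. If $S\ge N/K$, then $R^*=\Theta(\sqrt{TK\log(2N/K)})$ for every $\mathbf m$.
3. For $\mathbf m=(1,\dots,1,N-K+1)$ with $K=\lfloor\log N\rfloor$, we have $R^*=\Theta\big(\sqrt{T\log N\cdot\log(2\min\{S,N\})}\big)$.

The rate in item 1 is what one gets by restarting the algorithm of [CHZ23] at each regrouping. Item 2 says that $N/K$ regroupings remove all benefit of unequal sizes.

The regret in [CHZ23] is defined against loss sequences fixed in advance. Our next two results show that the extension fails in that model too.

**Theorem 3.** For every $S\ge8$ there is a vector $\mathbf m$ such that, for all sufficiently large $T$,
$$R^{\rm obl}(\mathbf m,S,T)=\Omega\big(\sqrt{TH(\mathbf m)\log S}\big).$$

**Theorem 4.** Let $N$ be sufficiently large, $2\log(N+1)\le C\le2^{\sqrt{\log N}}$ and $S\le\log N$. Suppose the adversary may use any partitions of $[N]$ whose size vectors satisfy $H\le C$, with at most $S-1$ changes. For all sufficiently large $T$, the minimax regret is
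$$\Theta\big(\sqrt{TC\min\{S,\log\log N\}}\big)$$
against both oblivious and adaptive adversaries.

**Table 1.** Regret at long horizons. Previous results are from [CHZ23] and [EECC23].

| Setting | Previous Result | This Work |
|---|---|---|
| Fixed sizes, adaptive | $\Omega(\sqrt{TH})$, $O(\sqrt{T\min\{SH,K\log\frac{2N}K\}})$ | $\Theta\big(\sqrt{T(\Gamma_S+K\log\min\{S,\frac NK\})}\big)$ |
| Fixed sizes, oblivious | $\Omega(\sqrt{TH})$ | $\Omega(\sqrt{TH\log S})$ for some $\mathbf m$ |
| Changing sizes, as in Theorem 4 | $\Omega(\sqrt{TC})$, $O(\sqrt{STC})$ | $\Theta(\sqrt{TC\min\{S,\log\log N\}})$ |

We do not determine $R^{\rm obl}$ for fixed sizes. Its worst-case ratio to $\sqrt{TH}$ lies between $\sqrt{\log S}$ and $\sqrt S$, up to constants.

### 1.2 Overview of Technique

#### 1.2.1 Upper bounds

We give each arm its own Tsallis-type potential. The exponent is determined by the smallest group the arm has visited. When an arm reaches a smaller scale, we change its potential and charge it a fee. The best arm pays at most $S$ fees, each for a different scale. Optimizing the fees produces $\|x\|_{(S)}$.

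#### 1.2.2 Lower bounds

A large group can hide a good *set* of arms, and that set can still be large enough to hide a good subset at the next scale. So one arm can collect an advantage at many scales in succession. We run many such descents with staggered starting times, which keeps all scales occupied at once. This gives the term $\Gamma_S$.

The term $K\log S$ comes from passing queues of candidates through the small groups. Each candidate's gap is inversely proportional to its current likelihood ratio, which makes it expensive to test.

An oblivious adversary cannot withdraw an advantage once the player finds it. For Theorem 3 we instead let the good set drop $d$ levels with probability of order $1/d^2$. The square roots of these probabilities sum to order $\log S$, while the mean drop is also only of order $\log S$.

### 1.3 Organization of the Paper

Section 2 defines the game and records properties of $\Gamma_S$. Section 3 proves the upper bounds. Section 4 proves the adaptive lower bounds and completes Theorem 1. Section 5 treats oblivious adversaries.

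### 1.4 Related Works

Feedback graphs were introduced in [MS11], and bounds for changing graphs in terms of the independence number appear in [MS11, ACG+17, EECC23]. For sleeping bandits, [NM24] gives an upper bound with a logarithm of the number of arms ever active, which resembles our term $K\log S$.

Our algorithm uses the implicit normalization of [AB09]. Tuning the Tsallis exponent follows [Kal14, EECC23], and charging for a late entry is familiar from learning with a growing set of experts [MM17]. The norm $\|\cdot\|_{(S)}$ is the classical interpolation functional between $\ell_1$ and $\ell_2$ [Hol70].

Nested sets of experts are a standard lower-bound device [BPS09]. Adversaries that withdraw a bonus in response to the player occur in [MZ21, QW26, BCC26]. Lemma 10 combines the mixture argument of [CHZ23] with unequal gaps around a safe arm, as in [Lat15].

#### 1.4.1 Comparison with [CIM25]

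Building on [CHZ23, Ito24, CEEO24], Chase, Ito and Mehalel [CIM25] proved an $\Omega(\sqrt{TK\log(N/K)})$ bound for bandits with expert advice against an adaptive adversary. The advice defines a changing partition of the experts. Their partitions are essentially balanced, so $H$ is already of order $K\log(N/K)$ and their bound does not exceed $\sqrt{TH}$. Our lower bounds apply to every prescribed size vector and every number of changes.

## 2 Preliminaries

### 2.1 $(\mathbf m,S)$-MAB

The player knows $\mathbf m$, $S$ and $T$. In round $t=1,\dots,T$:

- The adversary announces a partition of $[N]$ into groups of sizes $m_1,\dots,m_K$ and secretly chooses $\ell_t\in[0,1]^N$.
- The player pulls an arm $A_t$, incurs $\ell_t(A_t)$ and observes the losses in the group of $A_t$.

The partition may change at most $S-1$ times. An *adaptive* adversary may use private randomness and the earlier pulls. An *oblivious* adversary fixes all partitions and losses in advance. The regret against arm $a$ is
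$$R_a=\mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(a)\big),$$
and the minimax regret is $\inf_{\rm player}\sup_{\rm adversary}\max_aR_a$. The comparator is thus fixed before the game, even when the adversary is adaptive.

For a lower bound, it suffices to draw an adversary and a comparator at random before the game and to bound the average regret. We may then assume the player is deterministic.

### 2.2 The Parameter $\Gamma_S$

By its definition, $\|\cdot\|_{(S)}$ is a norm that is invariant under rearrangement and monotone in the absolute values of the entries. It satisfies
$$\|x\|_2\le\|x\|_{(S)}\le\min\{\|x\|_1,\sqrt S\|x\|_2\}.$$
In particular $\max\{K,H/2\}\le\Gamma_S\le SH$. A group of scale $s$ has size at least $2^{2^s-1}$ and less than $2^{2^{s+1}}$.

**Lemma 5.** For every integer $\sigma\ge0$, we have $\sum_{s<\sigma}x_s\le\sqrt{2^\sigma K}$. Moreover, $\Gamma_S=O(K\log(2N/K))$.

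*Proof.* The first claim is Cauchy–Schwarz. For the second, take the least $\sigma$ with $2^\sigma\ge2\log(2N/K)$. For $s\ge\sigma$,
$$b_s\le2N\,2^{-2^s}\le K\,2^{-2^{s-1}}.$$
Hence $\sum_{s\ge\sigma}x_s=O(\sqrt K)$, and $\|x\|_1=O(\sqrt{K\log(2N/K)})$. ∎

## 3 The Upper Bounds

### 3.1 The Algorithm

There are finitely many *types*. Type $s$ has an exponent $g_s\ge2$, a parameter $\kappa_s>0$ and a fee $\rho_s>0$. Put
$$\pi_s=\frac{2^{-g_s}}{\kappa_s},\qquad F_s(d)=\frac{\pi_s\rho_s}{g_s-1}\Big(\frac{\rho_s}{d}\Big)^{g_s-1}\quad(d>0).$$
Each arm $i$ has a type $s(i)$ and a score $r_i$, initially $0$. A round consists of three steps.

**Typing.** After seeing the partition, assign new types to some arms, and to all arms in round 1. The rules are given in Section 3.3. When arm $i$ receives type $s$, subtract $\rho_s$ from $r_i$.

**Sampling.** Let $\lambda$ attain
$$\Phi=\min_{\lambda>\max_ir_i}\Big\{\lambda+\sum_iF_{s(i)}(\lambda-r_i)\Big\}.$$
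The objective is strictly convex and diverges at both ends of its domain. So the numbers $p_i=-F'_{s(i)}(\lambda-r_i)$ are positive and sum to $1$. Pull $A_t\sim p$.

**Updating.** Let $B$ be the observed group. Subtract $\hat\ell_t(i)=\mathbf 1[i\in B]\,\ell_t(i)/p(B)$ from each $r_i$.

### 3.2 Analysis

Let $n_s$ be the number of times type $s$ is assigned, and let $\rho(a)$ be the total fee paid by arm $a$. Let $k_{t,s}$ be the number of groups that contain an arm of type $s$ in round $t$.

**Lemma 6.** Against any adaptive adversary,
$$R_a\le\mathbb E\Big[\rho(a)+\sum_sn_s\pi_s\rho_s+\sum_{t=1}^T\sum_s\frac{g_sk_{t,s}+\kappa_s}{\rho_s}\Big].$$

*Proof.* We track $\Phi$. Note that $F_s(\rho_s)\le\pi_s\rho_s$. After the first typing step, the choice $\lambda=0$ gives $\Phi\le\sum_i\pi_{s(i)}\rho_{s(i)}$.

Suppose arm $i$ later receives type $s$. At the previous minimizer $\lambda$, its new distance $\lambda-r_i$ exceeds $\rho_s$. So $\Phi$ increases by at most $\pi_s\rho_s$.

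In the updating step, keep $\lambda$ fixed. Since $F_s''$ is decreasing and $\hat\ell_t\ge0$, the change in $\Phi$ is at most
$$-\langle p,\hat\ell_t\rangle+\frac12\sum_iF''_{s(i)}(\lambda-r_i)\,\hat\ell_t(i)^2 .$$
For an arm $i$ of type $s$, direct computation gives
$$F_s''(\lambda-r_i)=\frac{2g_s}{\rho_s}\,p_i\,(\kappa_sp_i)^{1/g_s}.$$
Condition on the past and on $\ell_t$. Then $\hat\ell_t$ is unbiased, and $\mathbb E\,\hat\ell_t(i)^2\le1/p(B)$ for $i$ in group $B$. The arms of type $s$ in $B$ therefore contribute at most
$$\frac{g_s}{\rho_s}\big(\kappa_sp(B)\big)^{1/g_s}\le\frac{g_s+\kappa_sp(B)}{\rho_s}$$
to the expected quadratic term. Here we used $z^{1/g}\le1+z/g$. The sum over the $k_{t,s}$ relevant groups is at most $(g_sk_{t,s}+\kappa_s)/\rho_s$.

At the end of the game, $\Phi\ge r_a=-\rho(a)-\sum_t\hat\ell_t(a)$. Summing the changes and taking expectations proves the lemma. ∎

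### 3.3 The Regret of the Algorithm

*Proof of the upper bound in Theorem 1.* The bound $T$ is trivial. If $S\ge N/K$, use a single type with $g=2+\log(N/K)$, $\kappa=K$ and $\rho=\sqrt{TKg}$. Lemma 6 gives $O(\sqrt{TK\log(2N/K)})$, as in [EECC23]. This suffices because $\Gamma_S\ge K$.

Otherwise, let $\sigma\ge0$ be the least integer with $2^\sigma\ge\log S$. Then $2^\sigma\le2\log(2S)$. The type of an arm is the smallest scale it has visited so far, or $\sigma$ if that is larger. Set
$$g_s=2^{s+2},\qquad\kappa_\sigma=K,\qquad\kappa_s=\sum_{u\ge s}b_u\quad(s>\sigma),$$
omitting types with $\kappa_s=0$.

An arm of type $s>\sigma$ lies in a group of scale at least $s$. Hence $k_{t,s}\le\kappa_s$ for every type. Each arm receives at most $S$ types, all distinct. An arm receiving type $s$ lies in a group of size less than $2^{2^{s+1}}$, so
$$n_s\le S\kappa_s2^{2^{s+1}},\qquad\sum_sn_s\pi_s\le\sum_{s\ge\sigma}S\,2^{-2^{s+1}}\le\sum_{s\ge0}2^{-2^s}\le1.\tag{1}$$

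Put $v_s=\sqrt{2^s\kappa_s}$ and $V=\|v\|_{(S)}$, and choose the fees
$$\rho_s=\sqrt T\max\{v_s,V/S\}.$$
The fees of any $S$ or fewer types sum to at most $2\sqrt TV$. So the first two terms of Lemma 6 total at most $4\sqrt TV$. The third is at most $5\sqrt T\langle v,y\rangle$, where $y_s=\min\{1,Sv_s/V\}$.

We claim $\|y\|_2^2\le S$. If not, $\sqrt S\,y/\|y\|_2$ is feasible in the definition of $V$. Since $v_s\ge y_sV/S$, this gives $V\ge V\|y\|_2/\sqrt S>V$, a contradiction. Hence $\langle v,y\rangle\le V$ and $R_a\le9\sqrt TV$.

Finally, $v_s\le\sum_{j\ge0}2^{-j/2}x_{s+j}$ for $s>\sigma$. The triangle inequality gives
$$V\le\sqrt{2K\log(2S)}+4\|x\|_{(S)}.\qquad∎$$

**Remark.** If all partitions are announced before the game, each arm can be given its final type at once. Equal fees then give regret $O(\sqrt{T(H+K\log S)})$. So any regret beyond this rate comes from not knowing the future groups.

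*Proof of the upper bound in Theorem 4.* Let $\Lambda=\min\{S,\log\log N\}$. Since $S\le\log N$, we have $\log(2S)=O(\Lambda)$. Use the same $\sigma$, typing rule and exponents, with
$$\kappa_\sigma=C,\quad\rho_\sigma=\sqrt{TC\Lambda},\qquad\kappa_s=C/2^s,\quad\rho_s=\sqrt{TC/\Lambda}\quad(\sigma<s\le\log\log(N+1)).$$
Again $k_{t,s}\le\kappa_s$, so (1) holds. Each arm receives $O(\Lambda)$ types. In every round, $\sum_{s>\sigma}2^sk_{t,s}\le2C$ and $g_\sigma k_{t,\sigma}=O(C\Lambda)$. Each of the three terms in Lemma 6 is therefore $O(\sqrt{TC\Lambda})$. ∎

## 4 Lower Bounds for Adaptive Adversaries

### 4.1 A Lower Bound from Routes

A *cell* $c=(k,I_c)$ consists of a group index and an interval of rounds. Each cell has an integer $M_c\ge2^{256}$, its number of *labels*. A *route* is a sequence of cells with disjoint intervals, in chronological order. The *load* of a route at its cell $c$ is the product of $M_{c'}$ over $c'=c$ and all later cells $c'$ of the route.

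A *plan* is a finite list of routes, repetitions allowed, with a probability distribution $\nu$ on the list. We write $\nu(c)$ for the probability that the route contains $c$. A plan is *feasible* if:

- **(F1)** The loads at any cell $(k,I)$ sum to at most $m_k$.
- **(F2)** The loads of the routes at their first cells sum to at most $N$.
- **(F3)** Distinct cells of one group have disjoint intervals. Also, $[T]$ can be cut into at most $S$ intervals such that every $I_c$ is a union of some of them.

**Lemma 7.** Suppose a feasible plan and a number $W>0$ satisfy
$$\sum_c\nu(c)|I_c|\ge\frac T{32},\qquad\nu(c)|I_c|\le\frac{8T}{W}\log M_c\quad\text{for every }c.\tag{2}$$
Then $R^*=\Omega(\min\{T,\sqrt{TW}\})$.

*Proof.* Let $\varepsilon=1/128$ and $\Delta=\min\{\frac14,\frac\varepsilon{10}\sqrt{W/T}\}$. Draw independent uniform labels $z_c\in[M_c]$.

*The partitions.* By (F2), we can give each route $\gamma$ its own set of arms, indexed by $\prod_{c\in\gamma}[M_c]$. For $c\in\gamma$, an arm of $\gamma$ is a *guest* of $c$ if it agrees with $z$ on all earlier cells of $\gamma$. The arm $J_\gamma=(z_c)_{c\in\gamma}$ is a guest of every cell of $\gamma$.

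During $I_c$, place all guests of $c$ in the group of $c$. They fit by (F1), and no arm is needed in two places at once. Fill the remaining places by a fixed rule. By (F3), the partition changes at most $S-1$ times. It depends only on the labels of cells that have already ended.

*The losses.* Every cell starts *open*. In each round of $I_c$ in which $c$ is open, draw independent bits $Y_1,\dots,Y_{M_c}$. The bit $Y_{z_c}$ has mean $\frac12-\Delta$, and the others have mean $\frac12$. A guest whose $c$-coordinate is $j$ has loss $Y_j$. All losses not specified in this way equal $\frac12$.

Let $\mu_c$ be the posterior of $z_c$ computed from the bit vectors observed in $c$. The cell *closes* permanently as soon as $\max_j\mu_c(j)>\varepsilon$.

*The player's loss.* Reveal $z_c$ to the player when $I_c$ ends, which can only help it. Everything the player sees is then a function of the revealed labels and the observed bit vectors. Given these, the unrevealed labels are independent with laws $\mu_c$. So every pull has conditional expected loss at least $\frac12-\varepsilon\Delta$.

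*The comparator's loss.* Let $N_c$ be the number of pulls made in $c$ while it is open. Each such pull lowers the expected entropy of $\mu_c$ by the conditional mutual information between $z_c$ and the bit vector. This is at most
$$D_{\rm KL}\big(\mathrm{Ber}(\tfrac12-\Delta),\mathrm{Ber}(\tfrac12)\big)\le6\Delta^2\ \text{bits}.$$
When $c$ closes, the entropy of $\mu_c$ is at most $1+(1-\varepsilon)\log M_c\le(1-\varepsilon/2)\log M_c$. The entropy never exceeds $\log M_c$, so
$$\Pr[c\text{ closes}]\le\frac{12\Delta^2\,\mathbb EN_c}{\varepsilon\log M_c}.$$

Draw $\gamma\sim\nu$ independently of everything else and use $J_\gamma$ as the comparator. By (2) and $\sum_cN_c\le T$, the average regret is at least
$$\Delta\sum_c\nu(c)|I_c|\big(1-\Pr[c\text{ closes}]\big)-\varepsilon\Delta T\ \ge\ \Delta T\Big(\frac1{32}-\frac{96\Delta^2T}{\varepsilon W}-\varepsilon\Big)\ \ge\ \frac{\Delta T}{64}.\qquad∎$$

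### 4.2 The Term $\Gamma_S$

In the rest of this section, $\sigma$ is the least integer with $2^\sigma\ge\max\{2^{11},8\log S\}$, and $x'$ is the restriction of $x$ to the scales $s\ge\sigma$.

**Lemma 8.** If $T\ge S$, then $R^*=\Omega(\min\{T,\sqrt T\,\|x'\|_{(S)}\})$.

*Proof.* Assume $x'\ne0$. We use only groups of scale at least $\sigma$. A cell in a group of scale $s$ gets $\log M_c=2^{s-3}\ge256$.

If $S<16$, put $W=\|x'\|_2^2$. For each group $k$ of scale $s\ge\sigma$, take the one-cell route $(k,[T])$ with probability $2^s/W$. This plan is feasible and satisfies (2). Since $\|x'\|_{(S)}\le4\sqrt W$, Lemma 7 finishes this case.

Now let $S\ge16$. Put $d=\lfloor S/16\rfloor$ and $\tau=\lfloor T/(16d)\rfloor$, so that $S\le32d$ and $\tau\ge T/(32d)$. Cut time into *slots* $0,\dots,16d-1$ of length $\tau$. The last slot also takes the leftover rounds.

*Blocks of scales.* Sort the scales with $x'_s>0$ by decreasing $x_s$, and cut the list into blocks of $d$ scales. The last block may be shorter. Let $X_\beta$ be the sum of $x_s$ over block $\beta$, and put $W=\sum_\beta X_\beta^2$.

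Every entry in block $\beta+1$ is at most $X_\beta/d$, so its squared entries sum to at most $X_\beta^2/d$. Therefore
$$\|x'\|_{(S)}\le X_1+\sqrt{SW/d}\le7\sqrt W.\tag{3}$$

*The routes of one block.* Fix a block and write $X=X_\beta$. Keep its scales with $x_s\ge X/(2d)$. Their entries sum to at least $X/2$. List them as $s_1>\dots>s_p$ and put
$$w_j=\lceil2d\,x_{s_j}/X\rceil,\qquad b=\max_jb_{s_j}.$$
Then $w_j\le4d\,x_{s_j}/X$ and $d\le\sum_jw_j\le3d$.

Create one route for each pair of integers $(u,e)$ with $0\le u<8d$ and $0\le e<b$. Give it probability $X^2/(8dbW)$. With $u_j=u+2\sum_{i<j}w_i$, its $j$-th cell is defined as follows:

- Its group is number $e\bmod b_{s_j}$ among the groups of scale $s_j$, counted from $0$.
- Its interval consists of $w_j$ consecutive slots, starting at the multiple of $w_j$ in $[u_j,u_j+w_j)$.

These slots lie in $[u_j,u_{j+1})$, and $u_{p+1}<14d$. So the cells are in chronological order and avoid the last slot. Two cells of the same group are equal or disjoint. Thus (F3) holds for the routes of all blocks together.

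*Condition (2).* The cells of every route last at least $d\tau\ge T/32$ rounds in total. A cell of scale $s=s_j$ is used by at most $w_j$ values of $u$ and at most $2b/b_s$ values of $e$. Hence
$$\nu(c)|I_c|\le\frac{X^2}{W}\cdot\frac{w_j}{8d}\cdot\frac2{b_s}\cdot w_j\tau\le\frac{4d\tau\,2^s}{W}\le\frac{2T}{W}\log M_c .$$

*Capacities.* For a kept scale $s$, we have $b\le X^2\le4d^2\,2^sb_s$. So at most $8d\cdot2b/b_s\le S^32^s$ routes pass through a cell of scale $s$. Each has load at most $2^{2^{s-2}}$ there, because scales decrease along a route. Since $s\ge\sigma$,
$$\log\big(S^3\,2^s\,2^{2^{s-2}}\big)\le\Big(\frac38+\frac18+\frac14\Big)2^s\le2^s-1.$$
This proves (F1).

The block has $8db\le S^32^{s_1}b_{s_1}$ routes. By the same inequality, their initial loads sum to at most the total size of the groups of scale $s_1$. Different blocks have different values of $s_1$, so (F2) holds. Lemma 7 and (3) complete the proof. ∎

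### 4.3 The Term $K\log\min\{S,N/K\}$

**Lemma 9.** Let $K\ge2$, $T\ge\max\{S,K^2\}$ and $Q=\min\{S,N/K\}$. Then $R^*=\Omega(\sqrt{TK\log(2Q)})$.

*Proof.* If the partition is fixed and the arms of each group share one loss, the game is a $K$-armed bandit. Its minimax regret is at least $\frac1{20}\min\{\sqrt{KT},T\}$ [ACFS02, Theorem 5.1]. So we may assume $Q\ge8^6$.

Let $q=\lfloor K/2\rfloor$, let $n\ge8$ be the largest even integer at most $Q^{1/6}$, and let $\Lambda=\ln(n/2)$. Then $n\le S/2$, $qn\le N/2$ and $n^2\Lambda\le n^3\le\sqrt T\le T/q$. Put
$$h=\Big\lceil\frac1n\sqrt{\frac T{q\Lambda}}\Big\rceil,\qquad D=\frac{nh}2,\qquad Z=qnh.$$
The number inside the ceiling is at least $1$, so $\sqrt{qT/\Lambda}\le Z\le2\sqrt{qT/\Lambda}$.

*The partitions.* Call the $q$ smallest groups *booths*. Together they have at most $N/2$ places. Booth $k$ has $m_k-1$ permanent members and its own queue of $n$ *candidates*. One candidate occupies the remaining place, and the others wait outside the booths. This uses fewer than $N$ arms, so some arm $a_0$ never enters a booth.

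Each candidate has an integer counter, initially $h$. The candidate is *finished* when its counter reaches $0$ or $D$. A booth is *live* when its current candidate is unfinished. Every $\lceil T/S\rceil$ rounds, each finished candidate in a booth is swapped with the next in its queue, if there is one. The partition changes at most $S-1$ times.

*The losses.* In a live booth whose candidate has counter $y$, draw a sign $\xi\in\{\pm1\}$ and give every arm of the booth the loss
$$\frac12-\frac14\Big(\xi-\frac1{2y}\Big).$$
If the player pulls in that booth, the counter becomes $y+\xi$. All other losses are $\frac12$. We call $4(\frac12-\text{loss})$ the *gain*.

Under $\mathbb P_0$ all signs are fair, and the comparator is $a_0$. For a candidate $i$, the law $\mathbb P_i$ changes only the signs of $i$, to
$$\Pr[\xi=\pm1]=\frac{y\pm1}{2y},$$
and the comparator is $i$. This is the Doob transform of the simple random walk. The likelihood ratios telescope, so on the player's history $d\mathbb P_i/d\mathbb P_0=y_i/h$, where $y_i$ is the current counter of $i$. We use $\mathbb P_0$ with probability $\frac12$ and each $\mathbb P_i$ with probability $1/(2qn)$.

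*The regret.* Let $U_i$ be the number of rounds in which $i$ is the candidate of a live booth. Let $N_i$ be the number of those rounds in which that booth is pulled. Let $V$ be the sum of $1/y$ over all pulls of live booths.

Under $\mathbb P_0$, the player's expected gain is $-\mathbb E_0V/2$, and the comparator gains $0$. Under $\mathbb P_i$, the booth holding $i$ has expected gain $1/(2y_i)$ while live, and no other arm has positive expected gain. By the change of measure, arm $i$ gains $\mathbb E_0U_i/(2h)$ in expectation, and the player gains at most $\mathbb E_0N_i/(2h)$.

Since $\sum_iN_i\le DV\le ZV/2$, the average regret $\bar R$ satisfies
$$4\bar R\ \ge\ \frac{\mathbb E_0V}4+\frac{\sum_i\mathbb E_0[U_i-N_i]}{4Z}\ \ge\ \frac{\mathbb E_0V}8+\frac{\sum_i\mathbb E_0U_i}{4Z}.\tag{4}$$

*The contribution of one booth.* Let $f$ be the $\mathbb P_0$-probability that all $n$ candidates of the booth finish.

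If they do not all finish, the booth is live for at least $T-nT/S\ge T/2$ rounds. So if $f<\frac12$, it contributes at least $T/(16Z)$ to the right side of (4).

Suppose $f\ge\frac12$. Let $\phi(y)=y\ln(D/y)$, with $\phi(0)=0$. Then $\phi(D)=0$, $\phi(h)=h\Lambda$ and $0\le\phi\le D/\mathrm e$ on $[0,D]$. For $1\le y<D$, with $0\ln0=0$,
$$\phi(y)-\frac{\phi(y+1)+\phi(y-1)}2=\frac{(y+1)\ln(1+\frac1y)+(y-1)\ln(1-\frac1y)}2\le\frac1y .$$
So the booth's share of $\mathbb E_0V$ is at least the expected decrease of $\sum_i\phi(y_i)$ over its candidates.

This sum starts at $nh\Lambda$. It ends at $0$ if all candidates finish. Otherwise it ends at most at $nh\Lambda+D/\mathrm e$, because at most one counter lies outside $\{0,h,D\}$. The expected decrease is thus at least $nh\Lambda/2-D/(2\mathrm e)\ge nh\Lambda/4$, and the booth contributes at least $nh\Lambda/32$.

Summing over the $q$ booths gives
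$$4\bar R\ge\min\Big\{\frac{qT}{16Z},\frac{Z\Lambda}{32}\Big\}\ge\frac{\sqrt{qT\Lambda}}{32}=\Omega\big(\sqrt{TK\log Q}\big).\qquad∎$$

### 4.4 The Minimax Regret of $(\mathbf m,S)$-MAB

*Proof of the lower bound in Theorem 1.* First let $K\ge2$. If $S\ge N/K$, Lemma 9 suffices, because $\Gamma_S=O(K\log(2N/K))$ by Lemma 5. If $S<N/K$, Lemma 5 gives
$$\sqrt{\Gamma_S}\le\|x'\|_{(S)}+\sqrt{2^\sigma K}=\|x'\|_{(S)}+O\big(\sqrt{K\log(2S)}\big).$$
The larger of the bounds in Lemmas 8 and 9 then proves the claim.

For $K=1$, the claim is the experts bound $\Omega(\min\{T,\sqrt{T\log N}\})$. It follows from Lemma 8 with $S=1$ if the group has scale at least $11$. Otherwise $N$ is bounded, and independent fair-coin losses force regret $\Omega(\sqrt T)$. ∎

*Proof of Corollary 2.* The upper bound in item 1 follows from $\Gamma_S\le SH$ and $K\le H$. The vector $\mathbf m^{(S)}$ has $S$ distinct scales with $x_s^2\ge16^S$, so $\Gamma_S\ge S^216^S=\Omega(SH)$. Item 2 follows from Lemma 5. The vector in item 3 has at most two scales, so $\Gamma_S=\Theta(H)=\Theta(\log N)$. ∎

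## 5 Lower Bounds for Oblivious Adversaries

### 5.1 A Lower Bound for One Phase

A *phase* consists of $\tau$ rounds with a fixed partition. Some groups are *test groups*. Test group $k$ is split into $M_k\ge16$ *bundles* and has a weight $\theta_k>0$, where $\sum_k\theta_k\le\frac12$. Put
$$\Delta_k=\sqrt{\frac{\ln M_k}{44\,\theta_k\tau}},$$
and assume $\tau$ is large enough that every $\Delta_k\le\frac14$.

With probability $\theta_k$, a uniformly random bundle of group $k$ is the *winner*. With the remaining probability, the winner is a prescribed set of arms outside the test groups, called the *reserve*.

The arms of a bundle share one Bernoulli loss, drawn independently across bundles and rounds. In group $k$, its mean is $\frac12-\Delta_k$ for a winning bundle and $\frac12+\Delta_k$ otherwise. Arms outside the test groups have loss $\frac12$.

**Lemma 10.** Every player has expected regret at least $\frac1{54}\sum_k\sqrt{\theta_k\tau\ln M_k}$ against the arms of the winner.

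*Proof.* Let $\mathbb P_0$ be the law given that the reserve wins, and $\mathbb P_k$ the law given that the winner is in group $k$. Put $n_k=\lfloor\theta_k\tau\rfloor$. We may regard the $j$-th pull of a group as revealing the $j$-th term of a sequence of loss vectors drawn in advance.

Consider the first $n_k$ vectors of group $k$. Under $\mathbb P_0$, the likelihood ratios of the $M_k$ possible winners are independent with mean $1$. So the $\chi^2$-divergence of the law of these vectors under $\mathbb P_k$ from their law under $\mathbb P_0$ is
$$\frac1{M_k}\Big[\Big(1+\frac{16\Delta_k^2}{1-4\Delta_k^2}\Big)^{n_k}-1\Big]\le\frac{\exp(22n_k\Delta_k^2)}{M_k}\le M_k^{-1/2}.$$
The total variation distance is therefore at most $\frac12M_k^{-1/4}\le\frac14$.

Let $E_k$ be the event that group $k$ is pulled more than $n_k$ times. It is determined by these vectors and by the other groups, whose law is the same under $\mathbb P_0$ and $\mathbb P_k$. Hence $\mathbb P_k[E_k]\le\mathbb P_0[E_k]+\frac14$. There are two cases.

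- If $\mathbb P_0[E_k]\ge\frac14$, the pulls of group $k$ cost at least $\theta_k\tau\Delta_k/4$ under $\mathbb P_0$. The reserve wins with probability at least $\frac12$.
- Otherwise, with $\mathbb P_k$-probability at least $\frac12$, the player spends at least $\tau/2$ rounds outside group $k$. Its regret under $\mathbb P_k$ is then at least $\tau\Delta_k/4$. The winner is in group $k$ with probability $\theta_k$.

In both cases group $k$ contributes at least $\theta_k\tau\Delta_k/8$. The contributions add, since the winner always has the smallest mean loss. Finally, $8\sqrt{44}<54$. ∎

We chain phases through nested sets of arms, called *pools*. In each phase, the test groups and the reserve are taken from the current pool, and the winner becomes the next pool. An arm of the last pool belongs to the winner of every phase. Lemma 10 applies to each phase conditionally on the earlier ones, so the regrets against this arm add up.

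None of these choices depends on the player, so the adversary is oblivious. In leftover rounds we keep the partition and set all losses to $\frac12$.

### 5.2 Fixed Sizes

*Proof of Theorem 3.* Take the ladder vector $\mathbf m^{(L)}$ with $L=\lceil4S\ln S\rceil$. Use $S$ phases of length $\tau=\lfloor T/S\rfloor$.

Say that a pool has *rank* $j$ if it has $2^{2h_j}$ arms. The first pool is $[N]$, of rank $L$. A pool of rank $j\ge1$ can fill all groups of levels at most $j$ and still supply a reserve of rank $j-1$, because
$$\sum_{i=1}^jq_i2^{h_i}+2^{2h_{j-1}}\le4^L\,2^{h_j}\le2^{2h_j}.$$
A group of level $i$ splits into $2^{h_i/2}$ bundles of size $2^{h_i/2}=2^{2h_{i-1}}$. Each of these bundles has rank $i-1$.

Call a phase *active* if its pool has rank $j\ge S$. Its test groups are then the groups of levels $i=j+1-d$ for $d=1,\dots,S$. Each such group gets weight
$$\theta=\frac1{4d^2q_i}.$$
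These weights sum to less than $\frac12$. The other groups are filled arbitrarily. In an inactive phase, all losses are $\frac12$ and the pool is kept.

Since $q_ih_i=16^L$, Lemma 10 shows that an active phase has regret
$$\Omega\Big(\sum_{d=1}^S\frac{\sqrt{\tau\,16^L}}{d}\Big)=\Omega\big(\sqrt{\tau\,16^L}\,\ln S\big).$$

In one phase, the expected drop in rank is at most $1+\sum_{d\le S}\frac1{4d}\le\ln S$. By Markov's inequality, the total drop is at most $2S\ln S$ with probability at least $\frac12$. On this event all phases are active, so each phase is active with probability at least $\frac12$. The total regret is therefore
$$\Omega\big(S\sqrt{\tau\,16^L}\,\ln S\big)=\Omega\big(\sqrt{T\,L\,16^L\ln S}\big)=\Omega\big(\sqrt{TH(\mathbf m^{(L)})\log S}\big).\qquad∎$$

### 5.3 Changing Sizes

*Proof of the lower bound in Theorem 4.* Use $p=\min\{S,\lfloor\frac18\log\log N\rfloor\}$ phases of length $\tau=\lfloor T/p\rfloor$. Let $e_1$ be the largest power of $4$ that is at most $\frac12\log N$, and put $e_{j+1}=e_j/4$. For large $N$,
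$$e_{p+1}\ge\tfrac18(\log N)^{3/4}\ge\log C.$$

The pool of phase $j$ has $2^{2e_j}\le N$ arms. From it we take $a_j=\lfloor C/(4e_j)\rfloor\ge1$ test groups of size $2^{e_j}$ and a reserve of size $2^{e_j/2}$. This is possible because $a_j+1\le C\le2^{e_j}$. Each test group is split into $2^{e_j/2}$ equal bundles. So the winner always has $2^{e_j/2}=2^{2e_{j+1}}$ arms, as the next phase requires.

All arms outside the test groups form one group. The partition is allowed, since
$$H\le a_j(e_j+1)+\log(N+1)\le C.$$

Give each test group weight $1/(2a_j)$. By Lemma 10, phase $j$ has regret $\Omega(\sqrt{a_je_j\tau})=\Omega(\sqrt{C\tau})$. The $p$ phases together give $\Omega(\sqrt{pCT})$. ∎
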